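# The Price of Width: Sharp Description Length Bounds for Programs Stored in Transformer Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaw et al. (2026) give description length objectives for Transformers that charge $k+O(1)$ bits for a $k$-bit program. Their networks grow by lengthening a prompt, whose tokens are ordered. Networks usually grow by adding neurons, which are interchangeable. We ask what this lack of order costs. For Transformers with $b$-bit weights and polynomial width $W\ge C\sqrt k$, the best worst-case cost achievable with a permutation-invariant prior and a factorized posterior is

$$k+(1+o(1))\sqrt{2k/b}\,\log_2 W .$$

The lower bound holds for every such prior and posterior, and extends to other architectures with an explicit constant. Hence no objective of this kind is asymptotically optimal. The upper bound is attained by a looped Transformer that reads its own weight matrices by coin weighing. A prior that is i.i.d. within each matrix achieves the same order of excess. Dropping either invariance or factorization removes the excess entirely.

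## 1 Introduction

A description length objective is *asymptotically optimal* if it compresses every dataset as well as every resource-bounded program does, up to an additive constant. Shaw et al. (2026) prove that such objectives exist for Transformers, even with independent mixture distributions on the weights. In their construction the program occupies the embeddings of a growing prompt, and the rest of the network has constant size.

They also consider storing the program in the MLP. This costs them $O(k^2)$ bits for a program of length $k$, and they leave tighter bounds open. Mușat (2026) has since shown that sparse MLP matrices store programs at an optimal rate to first order.

One might expect a better construction to recover the additive constant. But a prompt differs from a hidden layer in a basic way. Permuting the neurons of a layer leaves the function unchanged, and standard priors cannot tell the permuted networks apart. A sender who transmits one of them also transmits a useless ordering. Bits-back coding can refund useless information, so a good variational posterior might avoid this cost. **Can an objective that treats neurons as interchangeable be asymptotically optimal, and if not, how close can it come?**

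We answer both parts.

- We prove a lower bound for *symmetric codes*. It covers all invariant priors and factorized posteriors, and rules out asymptotic optimality at polynomial width. The main step is a structure theorem for factorized distributions that reveal little about the order of the neurons. (Section 4)
- We construct Transformers that attain the bound, including the constant in the second-order term. (Section 5)
- We show that one shared prior per matrix achieves $k+O(\sqrt k\log W)$, and that a non-invariant sharing pattern gives an asymptotically optimal code with the program in the MLP. (Section 5.1)

## 2 Background: Asymptotically Optimal Codes

Inputs are strings over a finite vocabulary with at least two symbols. Labels lie in a finite set containing $\{0,1\}$. A *model function* $f$ maps an input to rational logits. Softmax and independence across examples give the likelihood $p(Y\mid X;f)$. Logarithms are base 2.

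Fix a universal prefix Turing machine $T$ that simulates other machines with polynomial overhead. For a time and space bound $R=(R_t,R_s)$, let $\mathcal Z_{T,R}$ be the finite, prefix-free set of programs that output logits within these bounds on every input. Program $z$ computes $f^z_T$. The benchmark of Shaw et al. is

$$C_{T,R}(Y\mid X)=\min_{z\in\mathcal Z_{T,R}}\ |z|-\log p(Y\mid X;f_T^z).$$

A code consists of a weight space $\mathcal H$, a map $m$ from weights to model functions, and a prior $\alpha$ of total mass at most one. Its factorized codelength is the bits-back cost (Hinton & van Camp, 1993)

$$L(Y\mid X)=\inf_{\beta}\ \mathrm{KL}(\beta\|\alpha)+\mathbb E_{h\sim\beta}\big[-\log p(Y\mid X;m(h))\big],\tag{1}$$

where $\beta$ ranges over all distributions under which the weights are independent. Point masses give the two-part code. A family of codes indexed by $R$ is *asymptotically optimal* if $L\le C_{T,R}+O(1)$, uniformly in $R$ and the dataset.

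We say that a program $z$ *costs at most $c$* if some factorized $\beta$ with $\mathrm{KL}(\beta\|\alpha)\le c$ is supported on weights that compute $f_T^z$.

## 3 Problem Setting and Symmetric Codes

**Layouts.** Weights take values in a finite set $A\subset\mathbb Q$, and $b=\log|A|$. A *layout* is a fixed finite list of *axes* $V_s$ and of arrays. Each array is a scalar, a vector indexed by one axis, or a matrix indexed by two distinct axes. There is at least one matrix.

Elements of axes are called *units*. At *width* $W$, each axis has between $W$ and $c_0W$ units, for a fixed $c_0$. A dimension that does not grow is handled by splitting its arrays. The group $\Gamma=\prod_s\mathrm{Sym}(V_s)$ acts on $\mathcal H$ by relabeling units. Implicit constants may depend on the layout, $A$ and $T$.

**Definition 1 (symmetric code).** A code is *symmetric* if $m(gh)=m(h)$ and $\alpha(gh)=\alpha(h)$ for all $g\in\Gamma$ and $h\in\mathcal H$.

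Every prior that is i.i.d. within each array, with independent arrays, is invariant. Lower bounds on (1) also cover two common variants.

- An adaptive choice among invariant priors $\alpha_\psi$, described in $\ell(\psi)$ bits, does no better than the single prior $\sum_\psi2^{-\ell(\psi)}\alpha_\psi$.
- Real weights with Gaussian mixture distributions may be rounded to $A$ before the forward pass. Rounding preserves independence and invariance, and cannot increase KL.

**Definition 2 (density).** The *density* of a layout is

$$\lambda=b\max_{x}\sum_{\text{matrices on }V_s\times V_t}x_sx_t,$$

where $x$ ranges over probability vectors on the set of axes.

Thus the matrix entries joining any $a$ units hold at most $\lambda a^2$ bits.

**Transformers.** We use encoders with hard attention, relative position biases, residual connections and one-hidden-layer ReLU MLPs, evaluated in exact arithmetic. The number of distinct layers and heads is fixed. Groups of layers may be looped, and identical padding tokens are prepended to the input. Loop counts and padding length may depend on $R$.

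One axis is the residual stream. Every other axis is joined to it by exactly two matrices: input and output, query and key, or value and output. Hence $\lambda=b\max_x 2x(1-x)=b/2$, whatever the number of layers.

## 4 Lower Bounds for Symmetric Codes

Let $x_1,\dots,x_k$ be the first $k$ inputs in order of length. For $u\in\{0,1\}^k$, let $D_u$ be the dataset containing each example $(x_j,u_j)$ twice.

A program of length $k+O(\log k)$ can store $u$ and, on input $x_j$, give logit $k$ to $u_j$ and logit $0$ to the other labels. It inspects only $O(\log k)$ input symbols. So for a constant $c$ and $R=(k^c,k^c)$,

$$C_{T,R}(D_u)\le k+O(\log k).\tag{2}$$

**Theorem 1.** *Fix a layout and $\epsilon\in(0,1)$. Let $W=W(k)\to\infty$ with $\log W=o(k^{1/6})$. For all large $k$, every symmetric code of width $W$ satisfies*

$$L(D_u)\ge k+(1-\epsilon)\sqrt{k/\lambda}\,\log W$$

*for all but a $2^{1-\sqrt k}$ fraction of $u\in\{0,1\}^k$.*

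**Corollary 1.** *No family of symmetric codes with a fixed layout and width polynomial in $R$ is asymptotically optimal.*

For a two-part code, the idea is that $k$ bits must occupy about $\sqrt{k/\lambda}$ distinguishable units, and locating each one costs about $\log W$ bits. A variational posterior has more options. It can leave units random, make groups of them nearly interchangeable, or spread faint signals over all its weights.

To control these options, let $\bar\beta$ be the average of $\beta$ over $\Gamma$. The *invariance gap* (Kurle et al., 2022) is $\Delta(\beta)=\mathrm{KL}(\beta\|\bar\beta)$. Every invariant prior charges this amount on top of the cost of $\bar\beta$. We show that a factorized posterior with a small gap is itself compressible.

**Proposition 1.** *Fix a layout and $\epsilon>0$. For all large $W$ there is a single prior $\nu$ such that every factorized $\beta$ satisfies*

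$$\mathrm{KL}(\beta\|\nu)\le(1+\epsilon)\,\lambda\left(\frac{\Delta(\beta)+1}{\log W}\right)^2+O_\epsilon\big((\Delta(\beta)+1)\log^2W\big).$$

A posterior that violated Theorem 1 would therefore compress a random string. The proofs are in Appendix A.

## 5 Symmetric Codes for Transformers

In this section $A$ is any finite set of rationals containing a fixed set that depends only on $T$ (see B.1).

**Theorem 2.** *There are a Transformer layout and a constant $C$ with the following property. For every $R$ and $W$ there is a symmetric code in which every $z\in\mathcal Z_{T,R}$ of length $2\le k\le W^2/C$ costs at most*

$$k+\big(1+O(1/\log k)\big)\sqrt{2k/b}\,\log W .$$

*The posteriors are point masses.*

Since $\lambda=b/2$, Theorems 1 and 2 meet on the datasets $D_u$. In particular, factorized bits-back coding recovers only a vanishing fraction of the excess paid by the best two-part code.

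Attaining the constant leaves little freedom. We fill both matrices of one MLP on $a\approx\sqrt{k/2b}$ residual units and $a$ hidden units. The network must then read all $2a^2$ entries using only $o(a)$ further units, so it cannot afford a selector for each row or column.

Coin weighing resolves this. A vector in $A^a$ is determined by $O(a/\log a)$ fixed subset sums of its entries. Each padding position performs one weighing on each matrix, and a small controller reconstructs the program. Appendix B gives the construction.

### 5.1 Shared and Ordered Priors

The prior in Theorem 2 has dependencies between weights. The usual sharing pattern loses only a constant factor in the excess.

**Theorem 3.** *In the setting of Theorem 2, there is a product prior, i.i.d. within each array and depending only on $W$, under which every such program costs $k+O(\sqrt k\log W)$. Depth and padding length are polynomial in $R$.*

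Both assumptions of the lower bound are needed.

**Proposition 2.** *At width $O(\sqrt{R_s})$, every $z\in\mathcal Z_{T,R}$ can be given cost at most $|z|$ in either of two ways:*

1. *with an invariant prior, if posteriors need not factorize;*
2. *with factorized posteriors and a non-invariant product prior having at most $|A|+1$ distinct marginals.*

The marginals here are Gaussian mixtures in the zero-variance limit used by Shaw et al. Part 2 therefore gives an asymptotically optimal mixture code with the program in the MLP.

| Invariant prior | Factorized posterior | Prior i.i.d. in each array | Excess over $k$ |
|:-:|:-:|:-:|:--|
| ✓ | ✓ | ✓ | $\Theta(\sqrt k\log W)$ |
| ✓ | ✓ | ✗ | $(1+o(1))\sqrt{2k/b}\,\log W$ |
| ✓ | ✗ | ✗ | none |
| ✗ | ✓ | ✗ | none |

*Table 1: Best worst-case excess for Transformers under the checked requirements, for $\sqrt{Ck}\le W\le2^{o(k^{1/6})}$.*

### 5.2 Limitations & Practical Considerations

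The excess is of lower order than $k$. It concerns global minima and does not explain failures of optimization. The decoder in Theorem 2 uses exhaustive search, so we claim polynomial depth only for Theorem 3. We do not determine the best constant for shared priors.

The exponent $1/6$ is not optimized, but Theorem 1 needs some limit on width. At $W=2^{3k}$, a symmetric map can recover $u$ from the frequency of ones in an i.i.d. Bernoulli vector, whose invariance gap is zero.

## 6 Related Work

The framework and the Turing machine interpreter come from Shaw et al. (2026). Mușat (2026) shows that the minimum weight norm of a constant-precision looped Transformer is asymptotic to $K/\log K$ in suitable units, where $K$ is the Kolmogorov complexity of its function. That is a first-order result, and our question concerns the next term. His construction reads a stored matrix with one-hot row and column selectors, a device we also use for Theorem 3.

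Correcting model evidence for permutations of hidden units goes back at least to MacKay (1992). Kurle et al. (2022) identify the invariance gap, and Gelberg et al. (2024) express it as a mutual information and estimate it during training. Lemma 1 below restates their identities. These works do not bound the gap that is unavoidable for a given amount of learned information. Coker et al. (2022) prove that Gaussian mean-field networks with odd activations ignore a fixed dataset at infinite width. Our bound holds at finite width, for arbitrary invariant priors.

The weighing matrices come from the coin-weighing literature (Erdős & Rényi, 1963; Lindström, 1965). Identifying units by their connections to a random revealed set adapts an idea of Babai (1981).

## 7 Conclusion

With an invariant prior and a factorized posterior, a Transformer must pay to locate the neurons that hold its program. For $k$ bits this means $\sqrt{2k/b}$ neurons at $\log W$ bits each, to leading order. An asymptotically optimal objective that scales by polynomial width must either order the neurons in its prior or correlate them in its posterior.

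# Appendix

## A Proofs of the Lower Bounds

### A.1 Notation and the Invariance Gap

Fix a factorized $\beta$. Write $\Delta=\Delta(\beta)$, $\Delta_1=\Delta+1$ and $\Lambda=\log W$.

Add a dummy axis with a single unit $0$, and regard each vector entry as joining its unit to $0$. For units $i,l$ on different axes, the *link* $\{i,l\}$ is the possibly empty tuple of all weights joining them. Its law $\beta_{il}$ has an alphabet of constant size. There are $O(W^2)$ links, and they are independent. The *row* of a unit consists of its links. Rows of distinct units on one axis are disjoint.

Let

$$H^2(\mu,\mu')=\tfrac12\|\sqrt\mu-\sqrt{\mu'}\|^2=1-\sum\sqrt{\mu\mu'}.$$

For $i,j$ on the same axis, put

$$d(i,j)=\sum_lH^2(\beta_{il},\beta_{jl}).$$

Then $\sqrt d$ satisfies the triangle inequality. The affinity $1-H^2$ multiplies over independent coordinates, so rows $i$ and $j$ have affinity at most $e^{-d(i,j)}$.

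**Lemma 1.** *For every invariant $\alpha$, $\mathrm{KL}(\beta\|\alpha)=\Delta+\mathrm{KL}(\bar\beta\|\alpha)$. For independent $h\sim\beta$ and uniform $g\in\Gamma$, $\Delta=I(g;gh)$. If $\beta'$ is the average of $\beta$ over a subgroup, then $\Delta\ge\mathrm{KL}(\beta\|\beta')$.*

*Proof.* The function $\log(\bar\beta/\alpha)$ is invariant, so it has the same mean under $\beta$ and $\bar\beta$. This gives the first claim. The second holds because $\mathrm{KL}(g\beta\|\bar\beta)=\Delta$ for every $g$. For the third, apply the first claim to the subgroup, with prior $\bar\beta$. ∎

### A.2 Most Units Are Alike

**Lemma 2.** *Each axis has a unit $c$ with $\sum_i\min\{1,d(i,c)\}\le32\Delta$.*

*Proof.* Let the axis have $n$ units. Choose $\lfloor n/2\rfloor$ disjoint pairs and average $\beta$ over the subgroup generated by their swaps. Different pairs remain independent. By Lemma 1,

$$\Delta\ge\sum_{\text{pairs }\{i,j\}}\mathrm{KL}\Big(\mu\,\Big\|\,\frac{\mu+\mu'}2\Big),$$

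where $\mu$ is the joint law of the two rows and $\mu'$ is its swapped version.

We have $\mathrm{KL}\ge2H^2$, and $|\sqrt x-\sqrt{(x+y)/2}|\ge|\sqrt x-\sqrt y|/4$ for $x,y\ge0$. So each summand is at least

$$\tfrac18H^2(\mu,\mu')\ge\tfrac18\big(1-e^{-2d(i,j)}\big)\ge\tfrac1{16}\min\{1,d(i,j)\}.$$

Averaging over the choice of pairs shows that the mean of $\min\{1,d(i,j)\}$ over $i\ne j$ is at most $32\Delta/(n-1)$. Some $c$ does at least as well as this mean. ∎

### A.3 Isolated Units Pay for Their Addresses

Fix $\theta\in(0,1/4)$ and put $\tau=8\Lambda/\theta$. Call a unit $i\neq0$ *isolated* if at most $\Lambda^3$ units $j$ on its axis satisfy $d(i,j)\le4\tau$. Let $a$ be the total number of isolated units.

**Lemma 3.** *For $W$ large in terms of the layout and $\theta$, $\ \Delta_1\ge(1-2\theta)\,a\Lambda$.*

*Proof.* Draw $h\sim\beta$ and a uniform $\sigma\in\Gamma$. Let $G$ be the shuffled weights, with $G_{vl}=h_{\sigma(v)\sigma(l)}$. Independently, form a set $B$ by including each unit, including $0$, with probability $\theta$. Reveal $J=(B,\sigma|_B)$. By Lemma 1 and the chain rule,

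$$\Delta=I(\sigma,B;G)\ge\mathrm{Ent}(\sigma\mid J)-\mathrm{Ent}(\sigma\mid J,G),\tag{3}$$

where $\mathrm{Ent}$ is Shannon entropy.

**Estimating the permutation.** For $v\notin B\cup\{0\}$, let $\hat\sigma(v)$ be a unit $j$ on the axis of $v$ that maximizes

$$\prod_{l\in B}\beta_{j\sigma(l)}(G_{vl}),$$

with the product taken over units on other axes. This is a function of $(J,G)$.

Condition on $\sigma$ and $B$, and write $i=\sigma(v)$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $j$ scores at least as high as $i$ is at most

$$\exp\Big(-\sum_{l\in\sigma(B)}H^2(\beta_{il},\beta_{jl})\Big).$$

For $t\in[0,1]$ we have $1-\theta+\theta e^{-t}\le e^{-\theta t/2}$. So the average of this bound over $B$ is at most $e^{-\theta d(i,j)/2}$, which is at most $W^{-4}$ when $d(i,j)>\tau$.

Let $F$ be the event that $d(\hat\sigma(v),\sigma(v))\le\tau$ for all $v\notin B\cup\{0\}$, and that $B$ contains at most half of each original axis. A union bound over $O(W^2)$ pairs $(v,j)$ and the law of large numbers give $\Pr(F)=1-o(1)$, uniformly in $\beta$.

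**Counting candidates.** Let $\Sigma$ be the set of $\sigma'\in\Gamma$ that agree with $\sigma$ on $B$ and satisfy $d(\sigma'(v),\hat\sigma(v))\le\tau$ for all $v\notin B\cup\{0\}$. This set is determined by $(J,G)$.

On $F$ we have $\sigma\in\Sigma$, and every $\sigma'\in\Sigma$ satisfies $d(\sigma'(v),\sigma(v))\le4\tau$. Whenever $\sigma(v)$ is isolated, this leaves at most $\Lambda^3$ choices for $\sigma'(v)$.

Put $n_s=|V_s\setminus B|$, and let $a_s$ count the isolated units in $V_s\setminus\sigma(B)$. Using $n!/(n-r)!\ge(n/e)^r$, on $F$ we get

$$|\Sigma|\le\prod_s\Lambda^{3a_s}(n_s-a_s)!\le\Big(\prod_sn_s!\Big)\Big(\frac{2e\Lambda^3}{W}\Big)^{\sum_sa_s}.$$

Now $\mathrm{Ent}(\sigma\mid J)=\mathbb E\log\prod_sn_s!$. Spending one bit on the indicator of $F$ gives

$$\mathrm{Ent}(\sigma\mid J,G)\le1+\mathbb E\big[\mathbf 1_F\log|\Sigma|\big]+\mathbb E\Big[\mathbf 1_{F^c}\log\prod_sn_s!\Big].$$

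Substituting into (3),

$$\Delta_1\ge\mathbb E\Big[\mathbf 1_F\sum_sa_s\Big]\log\frac{W}{2e\Lambda^3}.$$

The expectation is at least $(1-\theta-o(1))a$, and the logarithm is $(1-o(1))\Lambda$. ∎

### A.4 Proof of Proposition 1

We approximate $\beta$ by a distribution with a short description. Constants may depend on $\theta$. By Lemma 3, $a=O(\Delta_1/\Lambda)$.

**Partitioning the units.** On each axis, take $c$ from Lemma 2. Call $i$ *near* if $d(i,c)\le1$, and *far* otherwise. At most $32\Delta$ units are far. Form classes, each with a reference unit, as follows.

- Each isolated unit is a class and is its own reference.
- The non-isolated near units form the *main* class, with reference $c$.
- Among the remaining units, choose a maximal set of references with pairwise $d>25\tau$. Assign each remaining unit to a reference with $d\le25\tau$.

Consider the balls $\{j:d(i,j)\le4\tau\}$ around the references $i$ in the last step. They are disjoint, and each has more than $\Lambda^3$ units. At most one contains a near unit, because $4\sqrt\tau+2\le5\sqrt\tau$. So there are at most $1+32\Delta/\Lambda^3$ such references.

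Call a class *regular* unless it consists of an isolated unit, and count $\{0\}$ as a regular class. Over all axes there are $\kappa=O(1+\Delta/\Lambda^3)$ regular classes. By Lemma 2,

$$\sum_id(i,\mathrm{ref}(i))=O(\tau\Delta)=O(\Lambda\Delta).\tag{4}$$

**Approximating by blocks.** For a pair of axes, including the dummy axis, let $\Xi$ be the array of vectors $\sqrt{\beta_{il}}$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections that average over row classes and column classes.

A class mean approximates the rows of its class at least as well as the reference row does. The same holds for columns. By (4),

$$\|\Xi-\Pi_1\Pi_2\Xi\|^2\le\big(\|\Xi-\Pi_1\Xi\|+\|\Xi-\Pi_2\Xi\|\big)^2=O(\Lambda\Delta).$$

A *block* is the set of links between two classes. Replacing each block mean by the nearest entry of the block at most doubles this error. That entry is the square root of a distribution.

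Round the distribution so that all its probabilities are positive multiples of $W^{-2}$. This moves it by $O(W^{-2})$ in total variation, and hence in $H^2$. We obtain distributions $\mu_{il}$, constant on blocks, with

$$\sum_{\text{links}}H^2(\beta_{il},\mu_{il})=O(\Lambda\Delta_1).$$

The ratio $(t\ln t-t+1)/(\sqrt t-1)^2$ extends continuously to $[0,\infty)$ and is $O(\ln t)$ at infinity. Since $\beta_{il}/\mu_{il}\le W^2$, it follows that

$$\mathrm{KL}(\beta_{il}\|\mu_{il})=O(\Lambda)\,H^2(\beta_{il},\mu_{il}).$$

Define the *template* $\mu$ to be the product distribution that is uniform on scalars and on links between two isolated units, and equals $\mu_{il}$ on all other links. A uniform weight contributes at most $b$ bits of KL. By Definition 2,

$$\mathrm{KL}(\beta\|\mu)\le\lambda a^2+O(\Delta_1\Lambda^2).$$

**Describing the template.** First list the $a+O(\Delta)$ units outside the main classes, with their classes and whether they are isolated. This takes $O(\Delta_1\Lambda)$ bits in a self-delimiting format.

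Then list the distributions of the at most $\kappa(\kappa+a)$ blocks that involve a regular class, at $O(\Lambda)$ bits each. The total length is

$$\ell(\mu)=O(\Delta_1\Lambda+\Delta_1^2/\Lambda^3).$$

Let $\nu=\sum2^{-\ell(\mu)}\mu$, summed over all such descriptions. It does not depend on $\beta$, and its mass is at most one by Kraft's inequality. Then

$$\mathrm{KL}(\beta\|\nu)\le\lambda a^2+O(\Delta_1\Lambda^2+\Delta_1^2/\Lambda^3).$$

Choose $\theta$ with $(1-2\theta)^{-2}<1+\epsilon$ and apply Lemma 3. For large $W$ the term $\Delta_1^2/\Lambda^3$ is absorbed. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $p_h(u)=\prod_{j\le k}p(u_j\mid x_j;m(h))$, so that $\sum_up_h(u)\le1$. Take $\nu$ from Proposition 1 with parameter $\epsilon/2$.

For each $\omega\in\{\alpha,\nu\}$, at most $2^{k-\sqrt k}$ strings $u$ satisfy $\sum_h\omega(h)p_h(u)>2^{\sqrt k-k}$. Discard them. For every remaining $u$ and every distribution $q$, Jensen's inequality gives

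$$\mathrm{KL}(q\|\omega)+\mathbb E_q[-\log p_h(u)]\ge k-\sqrt k.\tag{5}$$

Let $\beta$ be factorized, and put $e=\mathbb E_\beta[-\log p_h(u)]\ge0$. Because $m$ is invariant, $\bar\beta$ has the same expected loss. Each example occurs twice in $D_u$, so by Lemma 1 and (5) the objective is

$$\mathrm{KL}(\beta\|\alpha)+2e=\Delta+e+\big(\mathrm{KL}(\bar\beta\|\alpha)+e\big)\ge\Delta+e+k-\sqrt k.$$

Suppose the objective is below the claimed bound. Since $\Lambda\to\infty$, for large $k$ we then have

$$\Delta_1+e\le(1-\epsilon/2)\sqrt{k/\lambda}\,\Lambda.$$

Apply (5) with $q=\beta$ and $\omega=\nu$, followed by Proposition 1:

$$k-\sqrt k\le(1+\epsilon/2)(1-\epsilon/2)^2k+O(\sqrt k\,\Lambda^3)\le(1-\epsilon/2)k+o(k).$$

This is false for large $k$. ∎

*Proof of Corollary 1.* Take $R=(k^c,k^c)$ as in (2). If the widths tend to infinity, Theorem 1 gives $L(D_u)-C_{T,R}(D_u)=\Omega(\sqrt k)$ for some $u$. Otherwise $|\mathcal H|$ is bounded along a subsequence. Some $u$ has $\sum_hp_h(u)\le|\mathcal H|2^{-k}$, and then $L(D_u)\ge2k-O(1)$. ∎

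## B Transformer Constructions

### B.1 The Interpreter and the Controller

We use the following result of Shaw et al. (2026, Appendix B.5).

**Interpreter.** *There is a fixed hard-attention Transformer layer, with fixed embeddings and readout, that has the following property. Suppose there are at least $R_s$ padding positions, and a designated* program coordinate *holds $z\in\mathcal Z_{T,R}$ as signs in the first $|z|$ of them. Then $R_t+2$ iterations compute $f_T^z$, whatever that coordinate holds in later padding positions.*

We place this layer last and keep its internal dimensions fixed. It has zero weights on all the residual coordinates introduced below. We assume that $A$ contains its weight values and the integers $-5,\dots,5$. It remains to fill the program coordinate.

A *store* is a stack of four MLP sublayers with $n$ input coordinates, some workspace coordinates and two output coordinates. Started with an integer input, zero workspace and zero outputs, it must return nonnegative integers $y_1,y_2$.

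A *reader* is an algorithm that, given $n$, lists finitely many integer inputs called *queries*. Given the answers, it outputs a binary string.

**Lemma 4.** *For every reader there are two looped blocks of three layers, placed before and after the store, that write the reader's output on the program coordinate. They use $O(n)$ units and $O(n)$ nonzero weights. When the store runs, only a fixed set of $O(1)$ coordinates besides its inputs can be nonzero. It suffices that the padding length and loop counts exceed a polynomial in $n$, the reader's running time, and the magnitudes of the queries and answers.*

*Proof.* Each block simulates a one-tape Turing machine as a cellular automaton on the token positions. A position holds its automaton state as a one-hot vector of constant length. It also holds a one-hot pointer $\pi\in\{0,1\}^n$, initially $e_1$. The embeddings set the initial values. One step takes three layers.

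1. Two attention heads use relative position biases to copy the neighboring states to scratch coordinates. The MLP writes three test bits: $\pi_1$, and $\mathrm{ReLU}(y_t)-\mathrm{ReLU}(y_t-1)$ for $t=1,2$.
2. There is one hidden unit for each combination of three states and three test bits. It computes the ReLU of the sum of the six corresponding indicators minus $5$. These units write the next state and some Boolean command flags. Constantly many further units erase the old state and the scratch values.
3. For a flag $f$, the $n$ units $\mathrm{ReLU}(\pi_i+f-1)$ compute $f\pi$. This implements the commands "rotate the pointer" and "add $\pm1$ to the selected input". Other flags decrement an output or add $\pm1$ to the program coordinate. The flags are erased.

At the two ends of the sequence, the head with no neighbor returns an average of one-hot states. The rule there ignores that neighbor. The active units in step 2 then have identical outputs and activations summing to one, so the update is still exact.

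The first machine finds $n$ by rotating a pointer through a full cycle. It writes each query into a separate padding position, restores the pointers to $e_1$, and idles. The store then acts on all positions at once. The second machine reads the answers by decrementing them, computes the reader's output, writes it, and idles. ∎

### B.2 Weighing Matrices

The following is classical (Erdős & Rényi, 1963; Lindström, 1965). We include a proof for our alphabet.

**Lemma 5.** *For all large $a$ and $r=\lceil9ab/\log a\rceil$, some $S\in\{0,1\}^{r\times a}$ is injective on $A^a$.*

*Proof.* Choose $S$ uniformly. Consider a vector with $s\ge1$ nonzero entries. By the Littlewood–Offord inequality (Erdős, 1945), a random row is orthogonal to it with probability at most

$$2^{-s}\binom{s}{\lfloor s/2\rfloor}\le(s+1)^{-1/2}.$$

Take a union bound over nonzero differences of vectors in $A^a$, splitting at $s=\sqrt a$. The failure probability is at most

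$$(1+a|A|^2)^{\sqrt a}\,2^{-r/2}+|A|^{2a}a^{-r/4}=o(1).\qquad∎$$

### B.3 Proof of Theorem 2

**The store.** Let $a$ be the least perfect square that is large enough for Lemma 5 and satisfies $2a^2b\ge k$. Then $a=\sqrt{k/2b}+O(k^{1/4})$. Pad $z$ with zeros to length $\lfloor2a^2b\rfloor$. By a change of base, encode it in vectors

$$P_1,\dots,P_a,\ Q_1,\dots,Q_a\in A^a.$$

Let $S$ be the lexicographically first matrix from Lemma 5, with rows $S_j$. Identify each $i\in[a]$ with a pair $(i_1,i_2)\in[\sqrt a]^2$.

The inputs are $v,\gamma\in\mathbb Z^r$ and $\rho,\rho'\in\mathbb Z^{\sqrt a}$. The workspace is $\xi\in\mathbb Q^a$. The first three sublayers compute

$$\begin{aligned}
&\text{(i)}&&\xi\leftarrow S^\top\mathrm{ReLU}(v);\\
&\text{(ii)}&&\eta_i=\mathrm{ReLU}\big(\langle P_i,\xi\rangle+\rho_{i_1}+\rho'_{i_2}\big),\quad \xi\leftarrow\xi+\sum_i\eta_iQ_i,\quad y_1\leftarrow\sum_i\eta_i;\\
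&\text{(iii)}&&y_2\leftarrow\sum_j\mathrm{ReLU}\big(\langle S_j,\xi\rangle+\gamma_j\big).
\end{aligned}$$

Let $c_A$ be a common denominator of $A$. The fourth sublayer multiplies both outputs by $c_A^2$, using constantly many duplicate units. This makes them integers. We omit this known factor below.

**The reader.** The number $n=2r+2\sqrt a$ is strictly increasing in $a$, so the reader can recover $a$ and compute $S$. Let $M$ be an integer greater than $a\max_{w\in A}|w|$. For each $i\in[a]$ and $j\in[r]$, the reader makes the following query:

- $v=e_j$;
- $\rho_{i_1}=M$ and $\rho'_{i_2}=0$, with all other entries of $\rho,\rho'$ equal to $-2M$;
- $\gamma_j=3M^2$, with all other entries equal to $-3M^2$.

In (ii), only unit $i$ is active, and $0<\eta_i<2M$. Afterwards every entry of $S\xi$ has magnitude at most $a+2M^2\le3M^2$. So only unit $j$ can be active in (iii), and its argument is nonnegative. Therefore

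$$y_1=M+\langle S_j,P_i\rangle,\qquad y_2=3M^2+\|S_j\|^2+y_1\langle S_j,Q_i\rangle.$$

Since $y_1>0$, the answers determine every $SP_i$ and $SQ_i$. The reader recovers $P_i$ and $Q_i$ by search and outputs the padded program.

Lemma 4 and the interpreter now give weights $h^z$ that compute $f_T^z$. Because $\mathcal Z_{T,R}$ is finite, one choice of padding length and loop counts serves all $z$.

**The prior.** The nonzero weights of $h^z$ touch only

$$t=2a+O(r+\sqrt a)=\big(1+O(1/\log k)\big)\sqrt{2k/b}$$

units. These fit when $W^2\ge Ck$. Every permutation fixing these units fixes $h^z$, so its orbit has size at most $(c_0W)^t$. Define

$$\alpha=\sum_z2^{-|z|}\,\mathrm{Unif}(\Gamma h^z),\tag{6}$$

summing over the programs that fit. This prior is invariant and has mass at most one. Finally, $-\log\alpha(h^z)\le k+t\log(c_0W)$, which is the stated bound because $W\ge\sqrt k$. ∎

### B.4 Proof of Theorem 3

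**The store.** Let $a=\lceil\sqrt k\rceil$. Put $z$ in the first $k$ entries of a matrix $Z\in\{0,1\}^{a\times a}$. The inputs are $v,\rho\in\mathbb Z^a$, and the only nonzero sublayer of the store computes

$$y_1=\sum_{i\le a}\mathrm{ReLU}\big((Zv)_i+(U\rho)_i-2\big).$$

The matrix $U$ has diagonal entries $2$ and arbitrary off-diagonal entries in $\{0,1\}$. On the query $(v,\rho)=(e_j,e_i)$, unit $i$ returns $Z_{ij}$ and every other unit returns $0$. The reader lists the entries of $Z$ in polynomial time.

Call the full input matrix of this sublayer the *data matrix*. We fix three kinds of entries in it:

- the $k$ program bits;
- the diagonal of $U$;
- the $O(a)$ entries joining these $a$ hidden units to the $O(1)$ other coordinates of Lemma 4, which are set to $0$.

Every other entry may take either value in $\{0,1\}$. Such an entry multiplies a zero coordinate, feeds a unit with zero output weights, lies off the diagonal of $U$, or supplies a bit after the end of $z$. The other arrays have $O(a)$ nonzero entries in total.

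**The code.** Let $\mu_0$ be uniform on $\{0,1\}$ for entries of the data matrix, and the point mass at $0$ for all other weights. Give each weight the independent prior

$$(1-W^{-2})\,\mu_0+W^{-2}\,\mathrm{Unif}(A).$$

The posterior is a point mass on each fixed entry of the data matrix and on each nonzero entry of the other arrays. Everywhere else it equals $\mu_0$. Every sample computes $f_T^z$.

Put $\delta=-\log(1-W^{-2})=O(W^{-2})$. Each program bit costs at most $1+\delta$. Each of the other $O(a)$ specified entries costs at most $2\log W+b$. Each of the remaining $O(W^2)$ weights costs at most $\delta$. The total is $k+O(\sqrt k\log W)$. ∎

### B.5 Proof of Proposition 2

Every $z\in\mathcal Z_{T,R}$ has $|z|\le R_s$, so both constructions fit at width $O(\sqrt{R_s})$.

For part 1, use the prior (6) and the posterior $\mathrm{Unif}(\Gamma h^z)$. Their KL divergence is at most $|z|$.

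For part 2, use the store of B.4 with $a=\lceil\sqrt{R_s}\rceil$ for every program, and set all free entries outside $Z$ to zero. The weights outside $Z$ no longer depend on $z$. Let both the prior and the posterior be point masses on them. Let the prior on $Z$ consist of independent fair bits. The posterior fixes the first $|z|$ entries of $Z$ and equals the prior on the rest. The KL divergence is exactly $|z|$, and every prior marginal is either a point mass in $A$ or a fair bit. ∎
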